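# Dependent wild bootstrap for debiased and threshold ridge regression when model selection fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Working in a high dimensional linear model with dependent, non-stationary and heteroskedastic errors, this paper asks how often the bootstrap interval of Zhang and Politis covers a linear combination of parameters when thresholding selects a wrong model. Many false discoveries make the bootstrap inconsistent but conservative, and we derive the limiting coverage. When they dominate, a nominal 90% interval covers with probability tending to 95.3%, a number that depends on neither the design nor the errors.

For missed discoveries we find two sharp boundaries. Suppose $s$ parameters exceed a high threshold by at least $\sqrt{x\log s}$ standard errors. The coverage can tend to $0$ if $x<4/3$. It is at least nominal for every linear combination if $x>4/3$, and exact for all of them if $x>4$, but not if $x<4$. Correct selection begins at $x=2$, so it is neither necessary for validity nor sufficient for exactness.

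## 1 Introduction

Confidence intervals in a sparse linear model are often built by thresholding an estimator and then bootstrapping the whole procedure. Shao and Deng [1] thresholded ridge regression; Zhang and Politis [2] added debiasing and a wild bootstrap; and Wang et al. [3] treated other spectral estimators. Zhang and Politis [4] allowed dependent, non-stationary and heteroskedastic errors by using the dependent wild bootstrap of Shao [5]. The bootstrap theorems in [2, 3, 4] are proved on the event that both the data and the bootstrap sample select the correct model.

In practice, however, this event can be rare. In experiment 2 of [4] the selected model is wrong in 79% of the runs, yet the nominal 90% region covers in 89.1% of them. This suggests a question: *what is the coverage of the bootstrap interval when selection fails?*

Earlier answers are mostly negative. Beran [6] and Giurcanu and Presnell [7] studied the failure of the bootstrap for Hodges-type estimators. Chatterjee and Lahiri [8] showed, in fixed dimension, that the bootstrap law of the Lasso has a random limit when some parameters vanish; this is the closest precedent for the mechanism in section 4. With a growing dimension, Pötscher and Schneider [9] and Schneider [10] analyzed a single thresholded coordinate under Gaussian errors, and El Karoui and Purdom [11] found that the residual bootstrap for least squares undercovers. Methods such as that of Zhang and Zhang [12] avoid the question by centering the interval at a non-sparse estimator. We know of no limiting coverage for a bootstrapped threshold estimator with a diverging number of selection errors, even under i.i.d. Gaussian errors.

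This paper answers the question for each kind of selection error. The first main result gives the coverage under many false discoveries, shows that it is at least nominal at all usual levels, and gives a small change to the algorithm that makes it exact. An example shows that a few influential false discoveries can instead cause undercoverage. The second main result gives matching conditions for validity, and for exactness, when true variables may be missed.

The rest of the paper has the following plan: section 2 lists notations and assumptions. Section 3 recalls the algorithm and reduces it to a Gaussian experiment. Section 4 treats false discoveries, section 5 treats missed discoveries, and section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Consider $y=X\beta+\epsilon$ with a fixed $n\times p$ design, $p\le n$. The target is $\gamma=w^T\beta$ for a given $w\ne0$. All objects may depend on $n$, and limits are taken as $n\to\infty$.

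We write $|\cdot|_q$ for vector norms, $\|\cdot\|_q$ for $L^q$ norms, $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The vector $w_J$ equals $w$ on the index set $J$ and $0$ elsewhere. $Prob^*$ and $\mathbf E^*$ are conditional on $y$.

For a ridge parameter $\rho_n\ge0$, the debiased ridge estimator is $\widetilde\beta=Ay$, where
$$A=(a_{jl})=\{I_p+\rho_n(X^TX+\rho_nI_p)^{-1}\}(X^TX+\rho_nI_p)^{-1}X^T .$$
Then $AX=I_p-R$ with $R=\rho_n^2(X^TX+\rho_nI_p)^{-2}$. Let $b_n$ be the threshold and $\Sigma=\mathbf E\epsilon\epsilon^T$. Define
$$\theta=\sqrt n\beta,\quad t=\sqrt n\,b_n,\quad \Gamma=nA\Sigma A^T,\quad \Omega=nAA^T,\quad \sigma_j^2=\Gamma_{jj},$$
$$\pi_j=2\bar\Phi(t/\sigma_j),\qquad h_j=(|\theta_j|-t)/\sigma_j .$$
So $\pi_j$ is the Gaussian probability of a false discovery at $j$, and $h_j$ is the gap between $|\beta_j|$ and the threshold in standard errors.

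Split $I=\{j:w_j\neq0\}$ into $S=\{j\in I:\beta_j\ne0\}$ and $F=I\setminus S$, and put
$$d_n=1+|S|+\sum_{j\in I}\pi_j,\qquad D_n=1+|\{j:\beta_j\neq0\}|+\sum_{j=1}^p\pi_j .$$
Here $D_n$ measures the size of the selected model, and $d_n$ the part of it that enters $\gamma$.

Following Wu [13] and [4], let $\epsilon_i=g_i(\ldots,e_{i-1},e_i)$ with independent $e_i$. Let $\delta_r$ be the maximum over $i$ of the $L^4$ distance between $\epsilon_i$ and its version with $e_{i-r}$ replaced by an independent copy.

**Assumptions**

1. The singular values of $X$ lie in $[c\sqrt n,C\sqrt n]$ for constants $c,C>0$, and $\max_{j,l}|a_{jl}|\le n^{-1+o(1)}$.

2. $\mathbf E\epsilon_i=0$, $\max_i\|\epsilon_i\|_4=O(1)$ and $\sum_{r\ge0}(1+r)\delta_r=O(1)$. The eigenvalues of $\Sigma$ are bounded away from $0$.

3. The kernel $K\geq0$ is even, positive semi-definite, integrable and non-increasing on $[0,\infty)$, with $K(0)=1$ and $1-K(x)\le C|x|$. The bandwidth satisfies $k_n\ge1$.

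4. $t\to\infty$, and $d_n^2r_n=O(n^{-\zeta})$ for some $\zeta>0$, where
$$r_n=k_n^{-1}+k_nn^{-1/2}+b_n\sqrt{k_nD_n}+\rho_n^2n^{-3/2}(1+|\beta|_2).$$

**Example 1.** Assumption 1 holds for orthogonal designs with bounded entries and column norms of order $\sqrt n$. It also holds with probability tending to $1$ for i.i.d. standard normal designs with $p/n\to c<1$, as simulated in [4]. Indeed, the singular values are then of order $\sqrt n$ (example 1 in [4]). Each row of $A$ has a rotation invariant law, so all entries are $O(\sqrt{\log n}/n)$.

**Remark 1.** Assumptions 2 and 3 follow from assumptions 2 and 7 in [4]. Assumption 1 is stronger than the design condition there. No assumption separates $\beta$ from the threshold.

To read assumption 4, take $t\asymp\sqrt{\log n}$, $\rho_n\le\sqrt n$ and $|\beta|_2\le n^{1/4}$. Then $k_n=n^{1/4}$ allows $D_n\le n^{1/8-\zeta}$. For any $\eta\in(0,1)$, the choice $k_n=n^{\eta/4}$ allows $D_n\le n^{1-\eta}$ provided $d_n\le n^{\eta/9}$.

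## 3 Dependent wild bootstrap and Gaussian approximation theorem

The following is algorithm 1 of [4] for one linear combination, with the exact conditional quantile. Define $\tau(J)^2=(1+w_J^T\Omega w_J)/n$.

**Algorithm 1.**

1. Put $\widehat{\mathcal N}=\{j:|\widetilde\beta_j|>b_n\}$, $\widehat\beta=\widetilde\beta_{\widehat{\mathcal N}}$, $\widehat\gamma=w^T\widehat\beta$, $\widehat\tau=\tau(\widehat{\mathcal N})$ and $\widehat\epsilon=y-X\widehat\beta$.
2. Draw centered, jointly normal $\varepsilon_i^*$ with covariances $K((i-l)/k_n)$. Put $\epsilon_i^*=\widehat\epsilon_i\varepsilon^*_i$ and $y^*=X\widehat\beta+\epsilon^*$.
3. Apply step 1 to $y^*$ to obtain $\widehat{\mathcal N}^*$, $\widehat\gamma^*$ and $\widehat\tau^*$.
4. Let $c^*=\inf\{x:Prob^*(|\widehat\gamma^*-\widehat\gamma|/\widehat\tau^*\le x)\ge1-\alpha\}$, and report $\widehat\gamma\pm c^*\widehat\tau$.

Our object is the coverage $P_n=Prob(|\widehat\gamma-\gamma|\le c^*\widehat\tau)$ for a fixed $\alpha\in(0,1)$.

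Take a fixed number $B$ of bootstrap replicates. Write $\Delta^0=\sqrt n(\widehat\gamma-\gamma)$ and $\mathcal N^0=\widehat{\mathcal N}\cap I$. For replicate $r\geq1$, write $\Delta^r=\sqrt n(\widehat\gamma^*-\widehat\gamma)$ and $\mathcal N^r=\widehat{\mathcal N}^*\cap I$.

The *Gaussian experiment* uses independent $G^0,\ldots,G^B\sim N(0,\Gamma)$. With $\phi(x)=x\mathbf 1_{|x|>t}$ applied coordinatewise, put
$$\bar\theta^0=\phi(\theta+G^0),\quad\bar\theta^r=\phi(\bar\theta^0+G^r),\quad \bar\Delta^0=w^T(\bar\theta^0-\theta),\quad\bar\Delta^r=w^T(\bar\theta^r-\bar\theta^0).\tag{1}$$
Let $\bar{\mathcal N}^r=\{j\in I:\bar\theta_j^r\ne0\}$ and $J=\bigcup_{r=0}^B\bar{\mathcal N}^r$. Symbols without superscripts denote the whole $(B+1)$-tuples. The next theorem is the tool that carries sections 4 and 5 over to dependent, non-Gaussian errors.

**Theorem 1.** *Suppose assumptions 1 to 4. Let $v=v_n>0$ be non-random with $|w_J|_2=O_p(v)$. Then*
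$$\mathbf Ef(\mathcal N;\Delta/v)-\mathbf Ef(\bar{\mathcal N};\bar\Delta/v)\to0$$
*for any $f=f_n$ that is uniformly bounded and has uniformly bounded, continuous derivatives up to order three in its real arguments.*

## 4 Coverage under false discoveries

Define
$$u^2=w_S^T\Gamma w_S,\qquad W=\sum_{j\in F}w_j^2\pi_j,\qquad W'=\sum_{j\in F}\Omega_{jj}w_j^2\pi_j .$$
The shares of the false discoveries in the variance of $\widehat\gamma$ and in $\widehat\tau^2$ are
$$\kappa=\lim\frac{t^2W}{u^2+t^2W},\qquad\lambda=\lim\frac{W'}{1+w_S^T\Omega w_S+W'} .$$
These limits always exist along subsequences. Let $U\sim N(0,1-\kappa)$, $V\sim N(0,\kappa)$ and $V^*\sim N(0,1)$ be independent, and put
$$\Pi_\infty=Prob\Big(\big|-V/2+\sqrt{1+\kappa/4}\,V^*\big|<\sqrt{1+\lambda/2}\,|U+V|\ \Big|\ U,V\Big).$$

**Theorem 2.** *Suppose assumptions 1 to 4, that $\kappa$ and $\lambda$ exist, that $F\neq\emptyset$, and that*
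$$\sum_{j\in S}\bar\Phi(h_j/\sqrt2)\to0,\qquad\max_{j\in F}w_j^2=o(W).\tag{2}$$

1. *$P_n\to Prob(\Pi_\infty\le1-\alpha)$. The limit equals $1-\alpha$ if $\kappa=0$. It exceeds $1-\alpha$ if $\kappa>0$ and $\alpha\le0.3$.*

2. *If $\lambda=1$, the limit is $2\Phi(x_\alpha)-1$, where $x_\alpha$ solves*
$$\bar\Phi\Big(\frac{\sqrt6+1}{\sqrt5}\,x\Big)+\bar\Phi\Big(\frac{\sqrt6-1}{\sqrt5}\,x\Big)=\alpha.\tag{3}$$

3. *Suppose step 3 is changed so that coordinates in $\widehat{\mathcal N}$ are never thresholded and $\widehat\tau^*=\widehat\tau$. Then $P_n\to1-\alpha$.*

Solving (3) gives $x_{0.1}\approx1.987$ and $x_{0.05}\approx2.538$. So the nominal levels 90% and 95% become 95.3% and 98.9%. Part 2 applies, for example, when the nonzero $|w_j|$ are comparable, the first condition in (2) holds, and $\sum_{j\in F}\pi_j/(1+|S|)\to\infty$.

**Remark 2.** A false discovery barely exceeds the threshold, and the bootstrap treats it as a true parameter. Each replicate therefore deletes about half of the existing false discoveries, which produces the center $-V/2$. It also makes a full set of new ones. So its model contains $3/2$ times as many false variables, which produces the factor $1+\lambda/2$.

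The second condition in (2) says that no single false discovery is influential. It cannot be omitted.

**Example 2.** There are an orthogonal design and a vector $w$ such that, with $\beta=0$ and i.i.d. normal errors, assumptions 1 to 4 hold but $\limsup P_n\le0.81$ for $\alpha=0.1$. The construction is in appendix C.

## 5 Coverage under missed discoveries

Now fix the sets $S$ and $F$, with $s=|S|\ge1$ and $\sum_{j\in F}\pi_j\to0$. Let $h=h_n\to\infty$. Let $\mathcal B$ be the class of sequences $(\beta,w)$ that have these sets $S$ and $F$, satisfy assumption 4, and have $\min_{j\in S}h_j\ge h$. Define
$$\mu=\bar\Phi(h),\qquad\mu^*=\bar\Phi(h/\sqrt2),\qquad\Lambda_1=\frac{s\mu^2}{\mu^*+t^{-2}},\qquad\Lambda_2=\mu^*\min(s,t\sqrt s).$$

**Theorem 3.** *Suppose assumptions 1 to 3 and that $\mathcal B$ is not empty. For every $\alpha\in(0,1)$:*

1. *If $\Lambda_1\to0$, then $\liminf P_n\ge1-\alpha$ for every sequence in $\mathcal B$.*
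2. *If $\Lambda_1\to\infty$, then $P_n\to0$ for some sequence in $\mathcal B$.*
3. *If $\Lambda_2\to0$, then $P_n\to1-\alpha$ for every sequence in $\mathcal B$.*
4. *If $\Lambda_2\to\infty$, then $P_n\to1$ for some sequence in $\mathcal B$.*

Take $s\to\infty$ and $h^2=x\log s$. Then $\mu=s^{-x/2+o(1)}$ and $\mu^*=s^{-x/4+o(1)}$, which gives table 1. Its first row covers polynomial thresholds as in [4] with moderate $s$. Its second row covers $t\asymp\sqrt{\log n}$ with polynomial $s$.

*Table 1: Limiting coverage over $\mathcal B$.*

| Threshold | Can tend to 0 | Always valid, can tend to 1 | Always exact |
|---|---|---|---|
| $t\ge\sqrt s$ | $x<4/3$ | $4/3<x<4$ | $x>4$ |
| $t=s^{o(1)}$ | $x<1$ | $1<x<2$ | $x>2$ |

If all gaps equal $h$, then by theorem 1 and lemma 1 the number of missed variables tends in probability to $0$ for $x>2$ and to $\infty$ for $x<2$. So the interval stays valid for every $w$ while almost $s^{1/3}$ variables are missed in the first row, and almost $s^{1/2}$ in the second.

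**Remark 3.** A bootstrap coordinate carries the noise twice. It is therefore missed with probability about $\mu^*$, which is much larger than $\mu$, and these extra misses widen the interval. An unfavorable $w$ can cancel their mean but not their spread. The ratio $\Lambda_1$ compares the real squared bias $(ts\mu)^2$ with the remaining bootstrap variance $t^2s\mu^*+s$.

## 6 Conclusion

This paper derives the coverage of the dependent wild bootstrap for threshold ridge regression when the selected model is wrong. The bootstrap exaggerates both kinds of selection error. This protects the interval against many comparable false discoveries, and against missed discoveries up to a sharp boundary.

The results have limits. They concern one linear combination, well-conditioned designs and $d_n=o(n^{1/8})$, and they treat the two kinds of error separately. Theorem 2 relies on $t\to\infty$, which is slow when $t\asymp\sqrt{\log n}$. So the experiments in [4] motivate our question, but we do not claim to reproduce their numbers.

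## Appendix A. Some useful results

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and all estimates are uniform in the coordinate $j$.

**Moment bounds.** Let $\eta_i$ be a centered function of $(\ldots,e_{i-1},e_i)$ and let $q\in\{2,3\}$. Suppose that replacing $e_{i-r}$ by an independent copy changes $\eta_i$ by at most $\vartheta_r$ in $L^q$. Put
$$\eta_{i,r}=\mathbf E(\eta_i|e_{i-r},\ldots,e_i)-\mathbf E(\eta_i|e_{i-r+1},\ldots,e_i).$$
As in [13] and [4], $\eta_i=\sum_{r\geq0}\eta_{i,r}$ and $\|\eta_{i,r}\|_q\le\vartheta_r$. For fixed $r$, the $\eta_{i,r}$ are martingale differences as $i$ decreases.

By theorem 4.1 in [14], vector martingale differences $m_i$ satisfy $\|\,|\sum m_i|_k\|_q^2\le Ck\sum\|\,|m_i|_k\|_q^2$ for $k\ge2$. Take $k\asymp\log n$. For non-random vectors $x_i$ of dimension at most $n^2$, this gives
$$\Big\|\,\big|\sum_ix_i\eta_{i,r}\big|_\infty\Big\|_q\le C\sqrt{\log n}\;\vartheta_r\Big(\sum_i|x_i|_\infty^2\Big)^{1/2}.\tag{4}$$
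The terms $\epsilon_{i,r}$ and $\epsilon_{i',r'}$ are orthogonal unless $i-r=i'-r'$. Therefore
$$\sum_{k\ge0}(1+k)\max_i|\mathbf E\epsilon_i\epsilon_{i+k}|\le\sum_{k,r\geq0}(1+k)\delta_r\delta_{r+k}=O(1).\tag{5}$$
So $\Sigma$ has bounded norm. Since $\rho_n=o(n)$, the eigenvalues of $\Gamma$ and $\Omega$ lie in $[c,C]$.

**Normal tails.** Mills' ratio, applied separately for $t\le\log n$ and $t>\log n$, gives
$$Prob\Big(|G_j^0|\ge t-\frac1{\log n}\Big)\le C\pi_j+n^{-2},\qquad\sup_{|x|\ge t-1/\log n}\frac{\Phi'(x/\sigma_j)}{\sigma_j}\le C\pi_j\log n+n^{-2}.\tag{6}$$

**Smooth functions.** As in [15], we control sums of derivatives. For $H\ge1$, let $\mathcal C(H)$ be the class of $C^3$ functions bounded by $1$ whose partial derivatives of order $q$ have absolute sum at most $H^q$ at every point, for $q=1,2,3$. For centered normal vectors $Y_1,Y_2$ with covariance matrices $\Gamma_1,\Gamma_2$, Gaussian interpolation gives
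$$|\mathbf Eg(Y_1)-\mathbf Eg(Y_2)|\le H^2\max_{j,l}|(\Gamma_1-\Gamma_2)_{jl}|,\qquad g\in\mathcal C(H).\tag{7}$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Then $1-\chi(x)\le4x$. Suppose $\Psi\ge0$ and its derivatives of order $q\le3$ have absolute sum at most $CH^q\Psi$. The chain rule then shows $\chi(\Psi)\in\mathcal C(CH)$.

**Rare events.** The next lemma says that rare exceedances behave as if they were independent. Write $G_j=(G_j^0,\ldots,G_j^B)$, and let $2c_1$ be the smallest eigenvalue of $\Gamma$. Decompose $G^r=Y^r+\xi^r$ with mutually independent $Y^r\sim N(0,\Gamma-c_1I_p)$ and $\xi^r\sim N(0,c_1I_p)$. Given $Y=(Y^0,\ldots,Y^B)$, the vectors $G_j$ are independent.

**Lemma 1.**

1. *For square integrable $f_j$, $\operatorname{Var}\sum_jf_j(G_j)\le C\sum_j\mathbf E|f_j(G_j)|^2$. The same holds with $Y_j$ in place of $G_j$.*

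2. *If $Prob(f(G_j)\ne0)\le\varepsilon$, then $\mathbf E\{\mathbf E(|f(G_j)|\mid Y)\}^2\le\varepsilon^c\,\mathbf E|f(G_j)|^2$.*

3. *Let $f_j=f_j(G_j)$ be real, with $\varepsilon:=\max_jProb(f_j\ne0)\to0$ and $\sum_j\mathbf E\min(1,f_j^2)=O(1)$. Let $T=\sum_jx_j^TG_j$ with non-random $x_j$ and $\sum_j|x_j|_2^2=O(1)$. Then*
$$\mathbf Ee^{\mathrm iT+\mathrm i\sum_jf_j}=\mathbf Ee^{\mathrm iT}\cdot\exp\Big\{\sum_j\mathbf E(e^{\mathrm if_j}-1)\Big\}+o(1).$$

*Proof.* For part 1, expand each $f_j$ in orthonormal Hermite polynomials of the standardized coordinates. Different multi-indices are uncorrelated. For a multi-index of degree $k\ge1$, the covariance matrix across $j$ is the $k$th Hadamard power of the correlation matrix. By Schur's inequality, its norm is at most that of the correlation matrix, which is bounded.

For part 2, the squared correlation $\varrho$ of $G_j^r$ and $Y_j^r$ is at most $1-c$. Nelson's inequality [16] states that $\|\mathbf E(|f|\mid Y)\|_2\le\|f\|_{1+\varrho}$. Hölder's inequality bounds this by $\varepsilon^{1/(1+\varrho)-1/2}\|f\|_2$.

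For part 3, put
$$g_j=e^{\mathrm if_j}-1,\qquad m_j=\frac{e^{\mathrm ix_j^T\xi_j}}{\mathbf Ee^{\mathrm ix_j^T\xi_j}},\qquad\bar g_j=\mathbf E(m_jg_j|Y).$$
Then $\sum\mathbf E|g_j|^2=O(1)$, $|m_j|\le C$ and $\|m_j-1\|_4\le C|x_j|_2$. Conditional independence gives
$$\mathbf E(e^{\mathrm iT+\mathrm i\sum f_j}|Y)=\mathbf E(e^{\mathrm iT}|Y)\prod_j(1+\bar g_j).$$
Part 2 gives $\sum\mathbf E|\bar g_j|^2\to0$, and then part 1 gives $\operatorname{Var}\sum\bar g_j\to0$. Also
$$\sum_j|\mathbf E\bar g_j-\mathbf Eg_j|\le C\varepsilon^{1/4}\sum_j|x_j|_2\|g_j\|_2\to0 .$$
So the product equals $\exp\{\sum\mathbf Eg_j+o_p(1)\}$. Since $\operatorname{Re}g_j\le0$, bounded convergence finishes the proof. ∎

## Appendix B. Proof of theorem 1

Put $Z^0=\sqrt nA\epsilon$. The columns $a_i$ of $\sqrt nA$ satisfy $|a_i|_\infty\le n^{-1/2+o(1)}$, so (4) gives $|Z^0|_\infty=O_p(n^{o(1)})$. Note also that $r_n\ge n^{-1/4}$ and $|R\theta|_2\le Cr_n$. We need two lemmas.

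**Lemma 2.** *Uniformly over $H\geq 1$ and $g\in\mathcal C(H)$, $|\mathbf Eg(Z^0)-\mathbf Eg(G^0)|\le H^2n^{-1/4+o(1)}$.*

*Proof.* We may assume $H\le n^{1/8}$. Cut $1,\ldots,n$ into consecutive blocks of length $m=\lceil\sqrt n/H^2\rceil$, the last possibly shorter. Let $\epsilon_i'$ be the conditional expectation of $\epsilon_i$ given the innovations in its own block. Different blocks of $\epsilon'$ are independent.

The difference $\epsilon_i-\epsilon_i'$ is the sum of those $\epsilon_{i,r}$ for which $i-r$ precedes the block of $i$. For a given $r$, this concerns at most $2rn/m$ indices $i$. By (4),
$$\big\|\,|\sqrt nA(\epsilon-\epsilon')|_\infty\big\|_2\le n^{o(1)}\sum_r\delta_r\sqrt{r/m}\le n^{o(1)}m^{-1/2}.$$
Also by (4), the sum of $a_i\epsilon_i'$ over one block has supremum norm at most $n^{o(1)}\sqrt{m/n}$ in $L^3$.

Take a centered normal pair with the same joint covariance as $(\epsilon,\epsilon')$. It obeys both bounds, because the normal maximal inequality costs only a factor $C\sqrt{\log n}$.

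Now replace $\epsilon$ by $\epsilon'$, exchange the blocks one at a time for their normal versions using Taylor's formula, and undo the first replacement on the normal side. The total error is at most
$$n^{o(1)}\{Hm^{-1/2}+H^3(n/m)(m/n)^{3/2}\}\le H^2n^{-1/4+o(1)}.\qquad∎$$

Given $y$, the bootstrap noises $Z^r=\sqrt nA\epsilon^*$, $r=1,\ldots,B$, are independent $N(0,\Gamma^*)$ with
$$\Gamma^*=\sum_{i,l}K\Big(\frac{i-l}{k_n}\Big)\widehat\epsilon_i\widehat\epsilon_l\,a_ia_l^T .$$

**Lemma 3.** *$|\widehat\beta-\beta|_2=O_p(n^{o(1)}b_n\sqrt{D_n})$ and $\max_{j,l}|\Gamma^*_{jl}-\Gamma_{jl}|=O_p(n^{o(1)}r_n)$.*

*Proof.* Put $H_0=\log^3n$, $\psi(x)=(1+e^{-H_0(x-t)})^{-1}$ and $\Psi(z)=\sum_{j\le p}\{\psi(z_j)+\psi(-z_j)\}$. By (6), $\mathbf E\Psi(G^0)\le CD_n$. Applying lemma 2 to $\chi(\Psi/(xD_n))\in\mathcal C(CH_0)$ gives
$$Prob(\Psi(Z^0)>xD_n)\le C/x+o(1).$$

If $\beta_j=0$ and $j\in\widehat{\mathcal N}$, then $|Z^0_j|>t-1/H_0$, so $j$ contributes at least $1/(1+e)$ to $\Psi(Z^0)$. Thus $\widehat\beta-\beta$ has $O_p(D_n)$ nonzero entries. Each is at most $b_n+|\widetilde\beta-\beta|_\infty=O_p(n^{o(1)}b_n)$ in absolute value. This proves the first claim.

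Define $\Gamma^\circ$ as $\Gamma^*$ with $\epsilon$ in place of $\widehat\epsilon$. By (5) and assumption 3, the entries of $\mathbf E\Gamma^\circ-\Gamma$ are bounded by $n^{o(1)}/k_n$.

For each lag $k\ge0$, apply (4) with
$$\eta_i=\epsilon_{i-k}\epsilon_i-\mathbf E\epsilon_{i-k}\epsilon_i,\qquad x_i=a_{i-k}a_i^T,\qquad\vartheta_r=C(\delta_r+\delta_{r-k}\mathbf 1_{r\ge k}).$$
Summing over $r$ gives $n^{-1/2+o(1)}$ per lag. Since $\sum_kK(k/k_n)\le Ck_n$, the largest entry of $\Gamma^\circ-\mathbf E\Gamma^\circ$ is $O_p(k_nn^{-1/2+o(1)})$.

Finally, $\Gamma^*$ and $\Gamma^\circ$ are the Gram matrices of the vectors $(\sqrt na_{ji}\widehat\epsilon_i)_i$ and $(\sqrt na_{ji}\epsilon_i)_i$, $j\le p$, in the semi-inner product defined by $K$. That seminorm is at most $C\sqrt{k_n}|\cdot|_2$. So corresponding vectors differ in seminorm by at most
$$\sqrt{k_n}\,n^{-1/2+o(1)}|X(\widehat\beta-\beta)|_2=O_p(n^{o(1)}r_n).$$
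As $\max_j\Gamma^\circ_{jj}=O_p(1)$, the Cauchy–Schwarz inequality proves the second claim. ∎

*Proof of theorem 1.* Assume $|f|\le1$. Regard the quantities in (1), and the selected sets, as functions of a noise vector $z=(z^0,\ldots,z^B)$. The Gaussian experiment evaluates them at $z=G$. Algorithm 1 evaluates them at
$$z^0=Z^0-R\theta,\qquad z^r=Z^r-\sqrt nR\widehat\beta.\tag{8}$$
Put $H=d_nn^{\zeta/4}$ and $\omega(x)=\operatorname{sech}H(x-t)+\operatorname{sech}H(x+t)$. Define the cutoff
$$\Xi(z)=\mathbf 1_{|w_J|_1\le Hv}\ \chi\Big(\sum_{j\in I}\omega(\theta_j+z_j^0)\Big)\prod_{r=1}^B\chi\Big(\sum_{j\in I}\omega(\bar\theta_j^0+z_j^r)\Big).$$

The cutoff vanishes near every point where an argument of $\phi$ with index in $I$ equals $\pm t$. Near any other point the selected sets are constant and each $\bar\theta^0_j$ is $0$ or $\theta_j+z_j^0$. There each $\bar\Delta^r$ is affine, with gradient of $\ell_1$ norm at most $|w_J|_1$. Since $|\omega^{(q)}|\le CH^q\omega$, the function $g=\Xi\cdot f(\bar{\mathcal N};\bar\Delta/v)$ belongs to $\mathcal C(CH)$.

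We pass from (8) to $G$ in three steps.

- Removing the two ridge biases changes $g$ by $O_p(Hr_n)$, because $|\widehat\beta-\beta|_2=o_p(1)$.
- Replacing $Z^1,\ldots,Z^B$ by $G^1,\ldots,G^B$ changes the conditional mean given $y$ by $O_p(H^2n^{o(1)}r_n)$, by (7) and lemma 3.
- Replacing $Z^0$ by $G^0$ changes the mean by at most $H^2n^{-1/4+o(1)}$, by lemma 2.

Since $H^2r_n=O(n^{-\zeta/2})$ and $g$ is bounded, the means of $g$ in the two experiments differ by $o(1)$.

It remains to remove $\Xi$. For any real $x$, $\mathbf E\omega(x+G_j^r)\le C\int\omega\le C/H$. For $x=0$, (6) improves this to $C\pi_j\log n/H+Cn^{-2}$. Condition on $G^0$ when $r\geq1$, and use $\mathbf E|J|\le Cd_n$. Each sum in $\Xi(G)$ then has mean at most $Cd_n\log n/H+o(1)=o(1)$. Moreover,
$$|w_J|_1\le|J|^{1/2}|w_J|_2=o_p(Hv).$$
Hence $\mathbf E\Xi(G)\to1$. The comparison above with $f=1$ shows that the mean of $\Xi$ at (8) also tends to $1$. ∎

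The same proof covers the modified algorithm in theorem 2, with $\bar\theta_j^r=\bar\theta_j^0+G_j^r$ whenever $\bar\theta_j^0\neq0$.

## Appendix C. Proof of theorem 2 and example 2

Put $\Pi_n=Prob^*\big(|\Delta^1|/\tau(\mathcal N^1)<|\Delta^0|/\tau(\mathcal N^0)\big)$. The interval covers if $\Pi_n<1-\alpha$ and fails to cover if $\Pi_n>1-\alpha$. As in [17], we study this conditional law through independent replicates:
$$\mathbf E\Pi_n^B=Prob\big(|\Delta^r|/\tau(\mathcal N^r)<|\Delta^0|/\tau(\mathcal N^0)\text{ for }r=1,\ldots,B\big).\tag{9}$$
By theorem 1, the joint weak limit of the $\Delta^r/v$ and the ratios $\tau(\mathcal N^r)/\tau(\mathcal N^0)$ can be computed in the Gaussian experiment. If that limit has no ties, (9) gives the limits of all moments of $\Pi_n\in[0,1]$, and hence its limit law.

*Proof of theorem 2.* Take $v^2=u^2+t^2W$. Theorem 1 applies, because $\mathbf E|w_J|_2^2\le|w_S|_2^2+(B+1)W=O(v^2)$.

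*Numerators.* By (2), with probability tending to $1$ every $\bar{\mathcal N}^r$ contains $S$. On this event,
$$\bar\Delta^r=w_S^TG^r+\sum_{j\in F}w_jx_j^r,\qquad x_j^0=\phi(G_j^0),\quad x_j^r=\phi(x_j^0+G_j^r)-x_j^0\ \ (r\geq1).$$
The vector $x_j=(x_j^0,\ldots,x_j^B)$ is an odd function of $G_j$, so it is centered. It is nonzero with probability at most $(B+1)\pi_j$.

Given $|G_j^0|>t$, the overshoot $|G_j^0|-t$ tends to $0$ with all its moments. So $x_j/t$ converges conditionally, with all moments, to $\pm(1,-\iota_1,\ldots,-\iota_B)$, where the $\iota_r$ are independent Bernoulli$(1/2)$ variables. Given $|G_j^0|\le t$, we have $x_j^0=0$, and the $x_j^r=\phi(G_j^r)$ are independent and centered with variance $(1+o(1))t^2\pi_j$. Therefore
$$\mathbf E|x_j|_2^3\le Ct^3\pi_j,\qquad\mathbf Ex_jx_j^T=t^2\pi_j(M+o(1)),$$
where, for distinct $r,r'\ge1$,
$$M_{00}=1,\qquad M_{0r}=-\tfrac12,\qquad M_{rr}=\tfrac32,\qquad M_{rr'}=\tfrac14 .$$

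Fix $z\in\mathbf R^{B+1}$. Apply lemma 1(3) with $T=\sum_rz_rw_S^TG^r/v$ and $f_j=w_jz^Tx_j/v$ for $j\in F$. By (2),
$$\sum_j\mathbf E|f_j|^3\le C\max_{j\in F}|w_j|/\sqrt W\to0 .$$
So $\sum_j\mathbf E(e^{\mathrm if_j}-1)\to-\kappa z^TMz/2$, and $\bar\Delta/v$ converges to $N(0,(1-\kappa)I_{B+1}+\kappa M)$. This is the law of
$$\Big(U+V,\ \big(-V/2+\sqrt{1+\kappa/4}\,V_r^*\big)_{1\le r\le B}\Big),$$
where the $V_r^*$ are independent copies of $V^*$.

*Denominators.* Fix $r$ and put $\eta=w_{F\cap\bar{\mathcal N}^r}$. For $j\in F$ we have $Prob(\eta_j\ne0)=(m_r+o(1))\pi_j$, where $m_0=1$ and $m_r=3/2$ for $r\ge1$. Let $\bar w=\max_{j\in F}|w_j|$.

By lemma 1(1), $\sum_j\Omega_{jj}\eta_j^2$ has variance at most $C\bar w^2W=o(W^2)$. So it equals $m_rW'+o_p(W)$.

Write $\eta=\mathbf E(\eta|Y)+\widetilde\eta$. Lemma 1(2) gives $|\mathbf E(\eta|Y)|_2^2=o_p(W)$. Given $Y$, the $\widetilde\eta_j$ are independent and centered, and $\sum_l\Omega_{jl}^2\le C$. Hence
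$$\mathbf E\Big(\sum_{j\ne l}\Omega_{jl}\widetilde\eta_j\widetilde\eta_l\Big)^2\le C\bar w^2W,\qquad\mathbf E(w_S^T\Omega\widetilde\eta)^2\le C\bar w^2|w_S|_2^2 .$$
Both $\Omega$ and its off-diagonal part have bounded norm, and $|\eta|_2^2=O_p(W)$. It follows that
$$n\tau(\bar{\mathcal N}^r)^2=1+w_S^T\Omega w_S+m_rW'+o_p(|w_S|_2^2+W).$$
Since $W'\asymp W$, we get $\tau(\bar{\mathcal N}^r)^2/\tau(\bar{\mathcal N}^0)^2\to_p1+\lambda/2$ for $r\geq1$. By (9), $\Pi_n$ converges in law to $\Pi_\infty$.

*Coverage.* If $\kappa<1$, then given $V$ the variable $\Pi_\infty$ is strictly increasing in $|U+V|$, which has a density. If $\kappa=1$, then
$$\Pi_\infty=\Phi(a_+|V|)+\Phi(a_-|V|)-1,\qquad a_\pm=(2\sqrt{1+\lambda/2}\pm1)/\sqrt5>0.\tag{10}$$
In both cases $\Pi_\infty$ has no atoms, so $P_n\to Prob(\Pi_\infty\le1-\alpha)$.

Suppose $\lambda=0$. Shifting a centered normal law cannot increase the mass of a symmetric interval. Therefore
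$$\Pi_\infty\le2\Phi\big(|U+V|/\sqrt{1+\kappa/4}\big)-1,$$
with equality if $\kappa=0$. As $U+V$ is standard normal, part 1 follows in this case.

Suppose $\lambda>0$. Then $u^2=O(W)$, so $\kappa=1$. Expression (10) is largest at $\lambda=1$, where $a_+a_-=1$ and the coverage is $2\Phi(x_\alpha)-1$. This proves part 2.

For $x\ge1$ and $b>0$, the derivative in $b$ of $\bar\Phi(e^bx)+\bar\Phi(e^{-b}x)$ has the sign of $x^2\sinh(2b)-2b>0$. So the left side of (3) exceeds $2\bar\Phi(x)$ for $x\ge1$. If $\alpha\le0.3$, then $\Phi^{-1}(1-\alpha/2)>1$, and hence $x_\alpha>\Phi^{-1}(1-\alpha/2)$. This completes part 1.

For the modified algorithm, $x_j^r=G_j^r$ whenever $x_j^0\ne0$. The same calculation gives $M=I_{B+1}$. So $\Pi_n$ is asymptotically uniform, which proves part 3. ∎

*Proof of example 2.* Take standard normal errors, $\beta=0$, $\rho_n=0$ and $k_n=n^{1/4}$, and fix a small $\varepsilon>0$. Use orthogonal trigonometric columns in two groups.

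- The first has $\lfloor n/2\rfloor$ columns of squared norm $n$, with $w_j=1$. Choose $t$ so that their $\pi_j$ sum to $1/4$.
- The second has columns of squared norm $\varepsilon^4n$, with $w_j=\varepsilon/\sqrt{\log n}$. Take enough of them that their $\pi_j$ sum to $(1+o(1))\log n$. This requires $n^{\varepsilon^4+o(1)}$ columns.

Assumptions 1 to 4 hold, and the coordinates of the Gaussian experiment are independent. Take $v=t$.

In the limit, the first group contributes to $\bar\Delta^0/t$ a Poisson$(1/4)$ number of random signs. Each replicate subtracts each of these with probability $1/2$, and adds a Poisson$(1/4)$ number of new signs.

By the preceding proof, the second group contributes $\varepsilon N(0,M)$ to $\bar\Delta/t$, which rules out ties. It contributes $m_r\varepsilon^{-2}$ to $n\tau(\bar{\mathcal N}^r)^2$. Thus $\Pi_n$ converges in law to the corresponding conditional probability $\Pi^{(\varepsilon)}$.

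With probability $e^{-1/4}/4>0.194$, the first group has exactly one original false discovery. On this event let $\varepsilon\to0$. The ratio of denominators tends to $\sqrt{3/2}$. So $1-\Pi^{(\varepsilon)}$ tends to the probability that the integer bootstrap numerator has absolute value at least $2$.

That requires either two new signs, or one new sign that reinforces a deletion. Its probability is at most $1/32+1/16<0.1$. Hence $Prob(\Pi^{(\varepsilon)}>0.9)>0.19$ for small $\varepsilon$, and $\limsup P_n\le0.81$. ∎

## Appendix D. Proof of theorem 3

We work in the Gaussian experiment. With probability tending to $1$, no index in $F$ is selected. As $u\asymp|w_S|_2$, theorem 1 applies for every $v\ge cu$. On that event,
$$\bar\Delta^r=U^r-L^r,\qquad U^r=w_S^TG^r,\qquad L^r=\sum_{j\in S}w_j\ell_j^r .$$
Here $\ell_j^r=x-\phi(x)$ is the amount removed by thresholding, at $x=\theta_j+G_j^0$ for $r=0$ and at $x=\bar\theta_j^0+G_j^r$ for $r\ge1$.

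Put $\mu_j=\bar\Phi(h_j)$ and $\mu_j^*=\bar\Phi(h_j/\sqrt2)$, so that $\mu_j=o(\mu_j^*)$. Suppose $\theta_j>0$; the other sign is symmetric. When $\theta_j+G_j^0>t$, the bootstrap thresholds $\theta_j+G_j^0+G_j^1$, which has variance $2\sigma_j^2$. Also $\bar\Phi(x+c)=o(\bar\Phi(x))$ as $x\to\infty$. It follows that $|\ell_j^r|\le t$ and
$$Prob(\ell_j^0\ne0)\sim Prob(\ell_j^0\ge t-1)\sim\mu_j,\qquad Prob(\ell_j^1\ne0)\sim Prob(\ell_j^1\ge t-1)\sim\mu_j^*.\tag{11}$$
In particular, $\mathbf E\ell_j^0\sim t\mu_j$ and $\mathbf E\ell_j^1\sim t\mu_j^*$.

Also $\mathbf E|w_{S\setminus\bar{\mathcal N}^r}|_2^2\le2\mu^*|w_S|_2^2$. So $\tau(\bar{\mathcal N}^r)/\tau(S)\to_p1$ for every $r$, and only the numerators matter.

*Part 3.* By (11) and the Cauchy–Schwarz inequality,
$$\mathbf E\min(1,|L^r|/u)\le2\mu^*\sum_{j\in S}\min(1,t|w_j|/u)\le C\Lambda_2\to0 .$$
So the $\bar\Delta^r/u$ are asymptotically independent standard normal variables, and $\Pi_n$ is asymptotically uniform.

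In parts 4 and 2 we take $\beta$ positive on $S$ and zero elsewhere, with gaps in $[h,h+2/h]$, and $w_j=1$ on $F$. Compared with any member of $\mathcal B$, this leaves $d_n$ unchanged, does not increase $D_n$, and at most doubles $|\beta|_2$. So these sequences belong to $\mathcal B$.

*Part 4.* Take $h_j=h$ and $w_j=1$ on $S$, and let $v=ts\mu^*$. Since $\Lambda_2\to\infty$, we have $u=o(v)$, and lemma 1(1) gives $\operatorname{Var}L^1\le Ct^2s\mu^*=o(v^2)$. Also $\mathbf EL^1\sim v$ and $\mathbf E|L^0|=O(ts\mu)=o(v)$. Thus $|\bar\Delta^1|/v\to_p1$ and $\bar\Delta^0/v\to_p0$. Hence $\Pi_n\to_p0$ and $P_n\to1$.

*Part 2.* The condition $\Lambda_1\to\infty$ forces $s\to\infty$. Split $S$ into halves whose sizes differ by at most one. On the first half take $h_j=h$ and $w_j=1$. On the second take $h_j=h+(2\log2)/h$ and $w_j=-\varpi$, where $\varpi$ is chosen so that $\mathbf EL^1=0$ exactly.

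On the second half $\mu_j\sim\mu/4$ and $\mu_j^*\sim\mu^*/2$. So $\varpi\to2$ and $\mathbf EL^0\sim v/4$, where $v=ts\mu$. Lemma 1(1) gives
$$u^2+\operatorname{Var}L^0+\operatorname{Var}L^1\le C(s+t^2s\mu^*)=Cv^2/\Lambda_1 .$$
Thus $|\bar\Delta^0|/v\to_p1/4$ and $\bar\Delta^1/v\to_p0$. Hence $\Pi_n\to_p1$ and $P_n\to0$.

*Part 1.* Define
$$Q(v)=\sum_{j\in S}\mu_j^*\min(1,t^2w_j^2/v^2).$$
This function is continuous and decreases to $0$. The normal hazard rate is increasing, so $\mu_j^2/(\mu_j^*+t^{-2})$ decreases in $h_j$. Its sum over $S$ is therefore at most $\Lambda_1$. For $v\ge u$, the Cauchy–Schwarz inequality with weights $\mu_j^*+t^{-2}$ gives
$$\mathbf E\min(1,|L^0|/v)\le C\sum_{j\in S}\mu_j\min(1,t|w_j|/v)\le C\sqrt{\Lambda_1\{1+Q(v)\}}.\tag{12}$$
Passing to subsequences, it suffices to treat two cases.

*Case 1: $Q(u)$ is bounded.* By (12), $\Delta^0/u$ is asymptotically standard normal. Fix $z\in\mathbf R$ and put
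$$\psi_1=\mathbf E(e^{\mathrm iz(U^1-L^1)/u}|G^0),\qquad\psi_2=e^{-z^2/2}\,\mathbf E(e^{-\mathrm izL^1/u}|G^0).$$
Write each $\mathbf E\psi_a\overline{\psi_b}$, for $a,b\in\{1,2\}$, as an expectation over two replicates. By lemma 1(3), all four equal
$$e^{-z^2}\exp\Big\{\sum_{j\in S}\mathbf E\big(e^{-\mathrm izw_j(\ell_j^1-\ell_j^2)/u}-1\big)\Big\}+o(1).$$
Hence $\mathbf E|\psi_1-\psi_2|^2\to0$.

Let $f\ge0$ be smooth, even, compactly supported and non-increasing on $[0,\infty)$. The function $\psi_2$ is the characteristic function of a mixture of shifted standard normal laws, and a shift cannot increase the normal mean of $f$. So Fourier inversion and dominated convergence give
$$\mathbf E(f(\bar\Delta^1/u)|G^0)\le\mathbf Ef(V^*)+o_p(1).$$
Apply theorem 1 to $\prod_{r=1}^Bf(\Delta^r/u)$ for each $B$. It shows that the bounded variable $\mathbf E^*f(\Delta^1/u)$ has asymptotically the same moments as the left side. By polynomial approximation, it obeys the same bound.

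Letting $f$ approximate an indicator from above, we obtain, for each $x>0$,
$$Prob^*(|\Delta^1|\le xu)\le2\Phi(x)-1+o_p(1).$$
Therefore $\sqrt n\,c^*\widehat\tau/u\ge\Phi^{-1}(1-\alpha/2)-o_p(1)$, and $\liminf P_n\ge1-\alpha$.

*Case 2: $Q(u)\to\infty$.* Fix $Q_0>0$ and $x\ge1$, and choose $v\ge u$ with $Q(v)=Q_0$. By (12),
$$Prob(|\bar\Delta^0|>xv)\le2\bar\Phi(x)+o(1).$$

We now follow Esseen's argument [18]. Let $\nu$ be the sum of the laws of the $w_j\ell_j^1/v$, restricted to $\mathbf R\setminus\{0\}$. By (11), $m:=\int\min(1,a^2)\,\nu(da)\ge Q_0/2$. Apply lemma 1(3), and then Jensen's inequality for the probability measure $\min(1,a^2)\nu(da)/m$:
$$\int_{-1}^1|\mathbf Ee^{\mathrm iz\bar\Delta^1/v}|\,dz\le\sup_{a\ne0}\int_{-1}^1\exp\Big\{-\frac{m(1-\cos za)}{\min(1,a^2)}\Big\}dz+o(1)\le\frac C{\sqrt{Q_0}}+o(1).$$
The last step uses $1-\cos b\ge2b^2/\pi^2$ for $|b|\le\pi$, together with periodicity when $|a|>1$.

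Esseen's inequality bounds the probability that $\bar\Delta^1/v$ lies in any unit interval by an absolute constant times the left side. So
$$Prob(|\bar\Delta^1|\le4xv)\le Cx/\sqrt{Q_0}+o(1).$$
Theorem 1, applied to smooth majorants of indicators, transfers the two bounds to the events $\{|\Delta^0|>2xv\}$ and $\{|\Delta^1|\le3xv\}$. By (9) with $B=1$,
$$\limsup\mathbf E\Pi_n\le2\bar\Phi(x)+Cx/\sqrt{Q_0}.$$
Let $Q_0\to\infty$ and then $x\to\infty$. We get $\Pi_n\to_p0$, so $P_n\to1$ in this case. ∎
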